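# Redundancy at Scale on Processor Sharing Servers: Limiting Latency, Capacity and Metastability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicated and erasure coded tasks protect a job against stragglers, but they also load the servers whose sharing creates stragglers. We solve this feedback in the limit of many servers. The cluster has $N$ processor sharing servers, starts empty, and dispatches Poisson job arrivals at random. Jobs use any fixed linear code. Task sizes are i.i.d. with finite variance, and launches may be delayed if the sizes have no atoms. We answer three questions.

1) *What do execution times become?* There is a capacity $\lambda_c$ above which latency diverges. At all but countably many rates below it, and at large times subexponential in $N$, jobs behave as if task execution times were i.i.d. Their law is the least fixed point of a single queue with abandonment.
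2) *Is the capacity the reciprocal $\lambda_0$ of a job's undelayed cost on dedicated servers?* Every finite cluster is unstable above $\lambda_0$. Yet $\lambda_c>\lambda_0$ for every undelayed $(n,k)$ MDS code with $n>k$ and shifted exponential sizes with positive shift. Between the two rates, the cluster works for a time $e^{\Theta(N)}$ and then collapses.
3) *How far apart can the two rates be?* For constant sizes and undelayed MDS codes, their ratio is at least $(1/2-o(1))\ln(n/k)$ as $n/k\to\infty$.

## I. Introduction

A job that is split over many servers waits for its slowest task. A common remedy is to launch extra tasks and cancel those that turn out to be unnecessary [2]. The resulting tradeoff between cost and latency has been worked out for replication [3] and for erasure codes [1], with execution times drawn independently from a fixed distribution.

Aktaş and Soljanin [1] point out the weakness of that assumption. Tasks straggle largely because they share servers, and redundant tasks add to the sharing. The distribution should therefore depend on the redundancy that all jobs use. They explore this by simulation and by letting a Pareto index vary with the redundancy level, and they leave a model of the feedback as an open challenge. They also use the cost of a job as the measure of the load it exerts. This paper derives the feedback from the queueing dynamics and tests that use of cost.

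Large redundancy systems are best understood under first-come first-served scheduling. There, a single-queue or *cavity* description [5] gives response times [4], [6], and it has been justified in important cases [7], [8]. Processor sharing is harder, because later arrivals slow a task down and the servers that hold one job become dependent. Gast and Van Houdt [9] give mean field, pair and triplet approximations for exponential replicas. They find numerically that none is asymptotically exact, and they describe the exact limit as apparently hard.

Rigorous work on processor sharing has concentrated on stability. For replication, the known conditions compare the arrival rate with the reciprocal of the work a job uses when its copies run at equal speed [10]–[12]. We show that a large cluster can run strictly above this rate for an exponentially long time.

Long-lived operating points are known in loss networks [15] and in networks with mobile servers [16]. Operators report self-sustaining overloads under the name *metastable failures*, often driven by retries [13], [14]. In our model there are no retries or timeouts, and cancellation is instantaneous. Redundancy alone produces the effect.

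Sec. II gives the model. Sec. III identifies the limit. Sec. IV separates capacity from stability, and Sec. V shows how large the separation can be. Sec. VI concludes. Proofs are in the Appendix.

**Summary of results.** All statements concern the model of Sec. II.

- Below capacity, outside a countable set of rates, the i.i.d. model of [1] becomes exact once its distribution is replaced by a fixed point. This holds at large times subexponential in $N$.
- For Pareto sizes with index above 2 and codes that protect every task, the fixed point keeps the same tail index at every rate below capacity.
- For undelayed MDS codes with redundancy and shifted exponential sizes, capacity exceeds the reciprocal of cost if and only if the shift is positive.
- Whenever capacity exceeds the reciprocal of cost, the limiting mean latency stays bounded up to capacity and then jumps to infinity.

## II. System Model

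There are $N$ servers of unit speed, all empty at time $0$. A server holding $Q$ tasks serves each at rate $1/Q$. Jobs arrive as a Poisson process of rate $\lambda N$. The $n$ tasks of a job are assigned to $n$ distinct servers chosen uniformly at random. Task sizes are i.i.d. copies of a positive variable $S$.

Task $i$ carries a nonzero vector $g_i$, and $g_1,\dots,g_n$ span a space of dimension $k$. A task is *resolved* once its vector lies in the span of the vectors of its job's finished tasks. It then leaves its server immediately. Task $i$ is launched a fixed time $\Delta_i$ after its job arrives, unless it is already resolved. We take $\min_i\Delta_i=0$ and write $\Delta_*=\max_i\Delta_i$.

Replication corresponds to repeated basis vectors. In an $(n,k)$ MDS code, any $k$ of the vectors form a basis. The code, the delays and the law of $S$ do not depend on $N$.

**Standing assumption.** $\mathbb E[S^2]<\infty$, and either $S$ has no atoms or all $\Delta_i$ are zero.

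We observe the cluster by adding a *probe job* at time $t$. Let $R_i$ be the time from its arrival until its task $i$ is resolved, and let $R(N,t)=(R_1,\dots,R_n)$. Its latency is $\max_iR_i$. Its cost in the sense of [1], the total lifetime of its tasks, is $\sum_i(R_i-\Delta_i)^+$.

### A. On cost and load

Suppose task $j$ would need time $x_j\in[0,\infty]$ to finish. Put
$$w_i(x)=\min_A\max_{j\in A}(\Delta_j+x_j),$$
where $A$ ranges over the sets with $i\notin A$ and $g_i\in\operatorname{span}\{g_j:j\in A\}$. An empty minimum is $\infty$. Define
$$r_i(x)=\min\{\Delta_i+x_i,\;w_i(x)\},\qquad p_i(x)=(w_i(x)-\Delta_i)^+ .$$
Thus $r_i$ is the time at which task $i$ is resolved. Its *patience* $p_i$ is how long it may run before the other tasks make it unnecessary. These functions are continuous and nondecreasing, and $p_i$ does not depend on $x_i$.

Let $r_i^0$ be $r_i$ with all delays set to zero. The cost of an undelayed job on dedicated servers, and the corresponding arrival rate, are
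$$C_0=\sum_i r_i^0(S_1,\dots,S_n),\qquad \lambda_0=1/\mathbb E[C_0].$$
Write $\mathrm{SExp}(s,\mu)$ for $s$ plus an exponential variable of rate $\mu$, with $\mu=\infty$ meaning the constant $s$. For these sizes and an MDS code, $\mathbb E[C_0]=ns+k/\mu$ [1, Thm. 5].

### B. Notation and tools

Laws are on $[0,\infty]$. We write $F(t)$ for the distribution function, $\preceq$ for stochastic order and $\delta_x$ for a point mass. A law is *proper* if it has no mass at $\infty$. The letters $c$ and $K$ denote positive constants that may change between occurrences.

Besides Chernoff bounds, we use the following facts.

- *Mecke's formula* [19, Ch. 4]. The expected sum of a function over the points of a Poisson process equals the integral, against the intensity, of its expectation with that point added.
- *Harris's inequality* [19, Thm. 20.4]. Two increasing events of a Poisson process are nonnegatively correlated, as are two decreasing events.
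- *Lindley's recursion* [20]. Let $\xi_j=(\xi_{j-1}+Z_j)^+$, where the $Z_j$ are i.i.d. with negative mean and finite variance. The stationary version has finite mean, the time between zeros has finite second moment, and the mean time to reach zero from $x$ is $O(1+x)$.
- *The M/G/1 processor sharing queue* [21]. At load $\rho<1$, the stationary number of tasks is geometric with ratio $\rho$. Their residual sizes are i.i.d. with a law that does not depend on the arrival rate. The mean sojourn time is $\mathbb E[S]/(1-\rho)$.
- *Borel's law.* A busy period of the M/D/1 queue with unit rate and unit sizes has length $j$ with probability $e^{-j}j^{j-1}/j!\sim j^{-3/2}/\sqrt{2\pi}$.

## III. How Redundancy Changes Execution Times

To its server, a redundant task is a customer who may abandon. The abandonment time is set by how long the other tasks of its job *would* take if they were left to finish. This suggests a fixed point built on a processor sharing queue with impatience, a queue studied in its own right in [17].

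Given a law $F$, let $\mathcal Q_\lambda(F)$ be one processor sharing server fed by $n$ independent Poisson streams of rate $\lambda$ on the whole time axis. A task of stream $i$ has size $S$ and an independent patience $p_i(X)$, where $X_1,\dots,X_n$ are fresh samples from $F$. It leaves when it finishes or when its patience expires.

Add at time $0$ a *probe* of size $S$ and infinite patience. Let $V_L$ be its sojourn time when arrivals before $-L$ are deleted, and let $V$ be the increasing limit as $L\to\infty$. Write $\Phi_\lambda(F)$ for the law of $V$, and define
$$F_\lambda=\lim_{m\to\infty}\Phi_\lambda^m(\delta_0),\qquad \lambda_c=\sup\{\lambda:F_\lambda\text{ is proper}\}.$$

**Lemma 1.** *The law $F_\lambda$ exists and is a fixed point of $\Phi_\lambda$. It satisfies $F_\lambda\preceq G$ whenever $\Phi_\lambda(G)\preceq G$. It is nondecreasing and left-continuous in $\lambda$, and it either has finite mean or equals $\delta_\infty$. Moreover $0<\lambda_c<\infty$.*

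**Theorem 1.** *Let $X^\lambda$ have $n$ independent coordinates of law $F_\lambda$. Let $f:[0,\infty]^n\to\mathbb R$ be continuous and nondecreasing.*

*(i) For every $\lambda$ and every sequence $t_N\to\infty$,*
$$\liminf_{N\to\infty}\mathbb E[f(R(N,t_N))]\ge \mathbb E[f(r(X^\lambda))].$$

*(ii) For $\lambda<\lambda'<\lambda_c$ and $\varepsilon>0$, there is $c>0$ such that, for all large $N$ and all $t\le e^{cN}$,*
$$\mathbb E[f(R(N,t))]\le \mathbb E[f(r(X^{\lambda'}))]+\varepsilon .$$

*In particular, let $t_N\to\infty$ with $\ln t_N=o(N)$. If $\lambda<\lambda_c$, then $R(N,t_N)$ is tight. It converges in law to $r(X^\lambda)$ unless $\lambda$ is one of the at most countably many discontinuities of $\lambda\mapsto F_\lambda$. If $\lambda>\lambda_c$, every coordinate tends to infinity in probability.*

Thus latency and cost have the joint limit law given by the i.i.d. model of [1], with $F_\lambda$ as the execution time distribution.

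Part (i) is a local tree argument of the kind used in density evolution [18]. Part (ii) is the main difficulty. It cannot rest on a stationary distribution, since the finite cluster may have none. We instead reveal which tasks belong to the same job only when they finish or are cancelled. This lets us bound the cluster by $N$ independent queues for an exponentially long time.

**Corollary 1.** *Let $\Pr\{S>t\}=(s/t)^\alpha$ for $t\ge s$, with $\alpha>2$. Suppose each $g_i$ is spanned by the other vectors. For every $\lambda<\lambda_c$ there is $K$ such that*
$$(s/t)^\alpha\le 1-F_\lambda(t)\le K(s/t)^\alpha\qquad(t\ge s).$$

In this setting, redundant load changes the execution time distribution but not its asymptotic tail index.

## IV. Capacity vs. Stability

When all queues are long and equal, the tasks of a job advance at equal speed, and the job consumes work $C_0$. Above $\lambda_0$, this state sustains itself. For undelayed replication, this is the instability mechanism of [10], [11]. We need it for codes and delays, together with a bound on when it sets in.

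**Theorem 2.** *Let $\lambda>\lambda_0$. There are $\theta,K>0$ with the following property. For every $N\ge n$ there is an almost surely finite time $U_N$ such that every server holds at least $\theta(t-U_N)$ tasks at all times $t\ge U_N$. Moreover $\Pr\{U_N\le e^{KN}\}\to1$. The same bounds hold with a probe job added.*

One might conclude that $\lambda_c\le\lambda_0$. This is false for the shifted exponential model of [1].

**Theorem 3.** *Consider an undelayed $(n,k)$ MDS code with $n>k$, and $S\sim\mathrm{SExp}(s,\mu)$.*

*(i) If $s=0$ and $\mu<\infty$, then $\lambda_c=\lambda_0$, and $F_\lambda$ is continuous on $(0,\lambda_0)$.*

*(ii) If $s>0$ and $\mu\in(0,\infty]$, then $\lambda_c>\lambda_0$.*

*The strict inequality also holds for Pareto sizes whose index is large enough in terms of $n$ and $k$.*

The theorem covers replication as well. Giving each of $k$ tasks $d$ copies produces the map $\Phi$ of the $(d,1)$ code at rate $k\lambda$. Part (i) includes the processor sharing model of [9], so Theorem 1 gives its limiting latency at every stable load, on the time scales stated there.

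The gap in (ii) comes from unequal queue lengths. A task on a slow server is sometimes cancelled before it has used up the fixed part $s$ of its size, which saves work. Near saturation, this saving outweighs the capacity lost to idle servers.

**Corollary 2.** *Let $\lambda_0<\lambda<\lambda_c$ and $\varepsilon>0$. There are $x,c,K>0$ such that, for large $N$, a probe job arriving at any time $t\le e^{cN}$ has latency at most $x$ with probability at least $1-\varepsilon$. For arrival times $t_N\ge e^{KN}$, its latency tends to infinity in probability.*

*Proof.* Combine Theorem 1(ii) with Theorem 2. ∎

**Theorem 4.** *If $\lambda_c>\lambda_0$, then $F_{\lambda_c}$ has finite mean. Hence $\mathbb E[\max_i r_i(X^\lambda)]$ is bounded on $(0,\lambda_c]$ and infinite for $\lambda>\lambda_c$.*

An ordinary queue signals overload by a latency that grows without bound. Here the limiting latency stays bounded as the rate crosses $\lambda_0$, and also as it approaches $\lambda_c$.

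## V. Heavy and Delayed Redundancy

The ratio of the two thresholds is unbounded.

**Theorem 5.** *For constant sizes and undelayed $(n,k)$ MDS codes,*
$$\lambda_c/\lambda_0\ge\left(\tfrac12-o(1)\right)\ln(n/k)\qquad\text{as } n/k\to\infty .$$

The proof counts tasks that have a server to themselves, as in the analysis of unslotted ALOHA [22].

Delay affects the two thresholds very differently.

**Theorem 6.** *Let $S$ have no atoms. Suppose $k$ tasks whose vectors form a basis are launched at once, and the other $n-k\ge1$ tasks after a delay $\Delta>0$. Then*
$$\lambda_c\ge\frac{1-2\sqrt{(n-k)\mathbb E[S]/\Delta}}{k\,\mathbb E[S]} .$$

A long delay therefore recovers almost all the capacity $1/(k\mathbb E[S])$ of a cluster without redundancy. On the other hand, $\lambda_0$ does not depend on $\Delta$, so no finite delay prevents the collapse in Theorem 2. For an isolated job, [1] finds little benefit in delaying redundancy. In a shared cluster where redundancy is costly, a long delay supports rates above $\lambda_0$, but only in the metastable sense of Corollary 2.

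## VI. Conclusions

For randomly dispatched jobs on many processor sharing servers, one fixed point describes the feedback between redundancy and execution times. It determines the limiting latency and a sharp capacity. The reciprocal of cost is a different threshold, above which eventual collapse is certain.

Several cases remain outside our results. The simulations of [1] use limited processor sharing, dispatch to the least loaded servers and jobs of varying size, none of which we treat. We also exclude relaunch and sizes of infinite variance. Finally, we do not prove convergence of stationary distributions, and we identify the lifetime $e^{\Theta(N)}$ only up to the constant in the exponent.

## Appendix

We begin with three lemmas on a single processor sharing server. A task has an arrival time $a$, a size $\sigma>0$ and a deadline $d\in[a,\infty]$, at which it leaves if unfinished. It is *patient* if $d=\infty$.

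**Lemma 2.** *Consider inputs with finitely many tasks.*

*(a) Suppose each task $(a,\sigma,d)$ of one input has its own counterpart in a second input, with $a'\le a$, $\sigma'\ge\sigma+a-a'$ and $d'\ge d$. Whenever the task is present, its counterpart is present with at least as much residual work.*

*(b) Departure times are continuous functions of the input.*

*Proof.* (a) Use induction over the arrivals and departures of both systems. Between events, the second server holds at least as many tasks, so it serves each no faster. The hypotheses preserve the claim at each event.

(b) The departure times $e$ are the unique numbers with $a\le e\le d$ and $\int_a^e du/Q(u)\le\sigma$ such that, for each task, either $e=d$ or the integral equals $\sigma$. Here $Q(u)$ counts the intervals $[a,e)$ containing $u$. The departure times are locally bounded in the input, and these conditions pass to limits. ∎

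Couple inputs by quantiles and thinning. Part (a) then shows that $\Phi_\lambda(F)$ is nondecreasing in $\lambda$ and $F$. If $\lambda_j\uparrow\lambda$ and $F_j\uparrow F$, part (b) gives convergence of $\min\{V_L,L\}$ for each $L$. Increasing limits commute, so $\Phi_{\lambda_j}(F_j)\uparrow\Phi_\lambda(F)$. We call this *continuity from below*.

**Lemma 3.** *Let tasks arrive as a Poisson process of rate $\Lambda$, with i.i.d. sizes and patiences $(S,P)$ and $\mathbb E[S^2]<\infty$. Let $\rho=\Lambda\mathbb E[S;P=\infty]$ be the patient load. If $\rho\ge1$, then $V=\infty$ almost surely. If $\rho<1$, the busy period containing the probe has finite mean length and a finite mean number of arrivals.*

*Proof.* If $\rho\ge1$, keep only the patient tasks and thin them to load $\rho'<1$. The probe's sojourn is at least the sum, over the tasks it finds, of the minimum of their residual size and its own size. This sum diverges in probability as $\rho'\uparrow1$.

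Now let $\rho<1$. Choose $L$ and $\varepsilon$ with $\Lambda\mathbb E[S;P>L]+\varepsilon<(1-\varepsilon)^3$. Call a task *long* if $P>L$ and *short* otherwise. The number of short tasks present is at most $Z(t)$, the number of short arrivals in $(t-L,t]$. Choose in turn $z$, $m$ and $B$ with
$$\Pr\{Z(t)\le z\}\ge1-\varepsilon,\qquad \frac m{m+z}\ge1-\varepsilon,\qquad (m+z)\Lambda\mathbb E[S;S>B]\le\varepsilon .$$
Give weight $m+z$ to long tasks of size above $B$, and weight $1$ to the other long tasks. Let $U(t)$ be their weighted residual work.

If $U>mB$, then either at least $m$ long tasks are present, or fewer are present and one has size above $B$. In both cases $U$ drains at rate at least $1-\varepsilon$ whenever $Z\le z$.

Cut time into blocks of length $T>\max\{L/\varepsilon,L+mB\}$. Let $A_j$ be the weighted work arriving in block $j$. Let $D_j$ be $1-\varepsilon$ times the amount of time in $[jT+L,(j+1)T)$ during which $Z\le z$. Then $\mathbb E[A_j]<\mathbb E[D_j]$, and $Y_j=(U(jT-)-mB)^+$ satisfies
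$$Y_{j+1}\le(Y_j-D_j)^++A_j .$$
However early the queue starts, $(Y_j-D_j)^+$ is therefore bounded by the stationary Lindley sequence with increments $A_{j-1}-D_j$. Step $j$ depends only on the long arrivals of block $j-1$ and the short arrivals of block $j$. The steps are thus i.i.d.

A zero of this sequence followed by two steps without arrivals forces the server to empty, because $T>L+mB$. Each such step is a complete cycle between zeros, and it has a fixed positive probability. Cycle lengths have finite second moment, so the cycle covering time $0$ has finite mean length. By Wald's identity, so does the distance back to two consecutive cycles without arrivals.

Forward in time, the probe adds an integrable amount to $A_0$. The sequence still reaches zero in finite mean time, and the same argument applies. Hence the busy period $I$ has finite mean length.

Finally, the number of arrivals in $I$ is at most
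$$(\Lambda+1)|I|+\sup_{u,v\ge0}\big(\#\{\text{arrivals in }[-u,v]\}-(\Lambda+1)(u+v)\big),$$
which is integrable. ∎

Two consequences will be used. First, suppose coupled inputs converge task by task and are all bounded by one input with $\rho<1$. Only the finitely many tasks in one busy period matter, so the probe's sojourns converge almost surely. We call this *dominated continuity*.

Second, if $\rho<1$ the queue is stationary. Let $\iota$ be its idle probability, and let $a(t)$ be the service received by time $t$ by a probe of infinite size. The function $a$ is continuous and strictly increasing, and $V=a^{-1}(S)$. Equating the rate of work with the arrival rate times the mean work per task gives, by Mecke's formula,
$$1-\iota=\Lambda\,\mathbb E[\min\{S,a(P)\}],\tag{1}$$
where $(S,P)$ is independent of $a$.

The next lemma uses an elementary inequality. Let $\gamma\in(0,1)$, $\theta=\gamma/(2B)$ and $q(t)=\min\{\theta t,q_{\max}\}$, where $q_{\max}$ may be infinite. If $Y\le B$ and $0\le x<Yq(t)/(1+\gamma)$, then
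$$x\le t/2,\qquad \int_{t-x}^t\frac{du}{q(u)}\le\frac{x}{q(t)-\theta x}<Y.\tag{2}$$

**Lemma 4.** *Let tasks arrive as a Poisson process of rate $\Lambda$ with i.i.d. marks $Y\in[b,B]$, where $b>0$, $\gamma\in(0,1)$ and $\Lambda\mathbb E[Y]\ge1+2\gamma$. Suppose each has size at least $Y$ and patience at least $vY$. Whatever other tasks are added, the queue started sufficiently far in the past holds at least $(1+\gamma)v$ tasks throughout $[0,2Bv]$, with probability at least $1-Ke^{-cv}$. The constants depend only on $b,B,\gamma$.*

*Proof.* By Lemma 2, we may assume sizes $Y$, patiences $vY$, no other tasks, and $\Lambda\mathbb E[Y]=1+2\gamma$. Start empty at time $0$ and take $q_{\max}=(1+\gamma)v$.

No task abandons before time $bv$. So, outside an event of probability $Ke^{-cv}$, the workload is at least $\gamma t$ on $[bv/2,bv]$. There $Q(t)\ge\gamma t/B\ge q(t)$.

Let $M(t)$ count the tasks that arrived less than $Yq(t)/(1+\gamma)$ before $t$. It is Poisson with mean $q(t)(1+2\gamma)/(1+\gamma)$. It is also the difference of two nondecreasing counts whose means are Lipschitz in $t$. Chernoff bounds on a grid whose mesh is a small multiple of $v$ give $M>q$ throughout $[bv,(2/\theta+2B+1)v]$, again outside probability $Ke^{-cv}$.

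Suppose $Q<q$ somewhere in this range, and let $t$ be the infimum of such times. By (2), no task counted by $M(t)$ has finished. None has abandoned, since its age is below $vY$. Thus $Q(t)>q(t)$, which contradicts right-continuity. Since $q=q_{\max}$ from time $2v/\theta$ on, a time shift completes the proof. ∎

### A. Proof of Lemma 1

Monotonicity and continuity from below show that the iterates increase to a fixed point. They also give the comparison with $G$, and monotonicity and left-continuity in $\lambda$. Lemma 3, applied to $\mathcal Q_\lambda(F_\lambda)$, gives the dichotomy and the bound $\lambda_c\ge1/(n\mathbb E[S])$.

At a proper fixed point, let $(S_i,V_i)$ be independent copies of the probe's size and sojourn. The index minimizing $\Delta_i+V_i$ satisfies $V_i\le p_i(V_1,\dots,V_n)$. Hence (1) gives
$$1\ge\lambda\sum_i\mathbb E[S_i;V_i\le p_i(V_1,\dots,V_n)]\ge\lambda\,\mathbb E[\min_iS_i].\qquad∎$$

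### B. Proof of Theorem 1(i)

This part bounds the cluster from below by a local computation.

Fix $m$ and $L$. Give every task $e$ its scheduled launch time, whether or not it is launched, and put $x_e^{(0)}=0$. To define $x_e^{(j+1)}$, run a single server with $e$ as a patient task. Include the other tasks assigned to its server whose launch times are within $L$ of its own. Give each of them the patience $p_i(x^{(j)})$ computed from its own job. Let $x_e^{(j+1)}$ be the sojourn of $e$, truncated at $L$.

We claim that a task that finishes in the cluster spends at least $x_e^{(j)}$ at its server. Assume this for $j$. A task that is resolved without finishing is spanned by finished tasks of its job, so it stays for at least $p_i(x^{(j)})$. Regard the tasks that finish as patient. Lemma 2(a) then gives the claim for $j+1$. Hence the probe job satisfies $R\ge r(x^{(m)})$.

To compute $x^{(m)}$, we expose the tasks in a time window at each of the probe job's servers, then the servers of the other tasks of their jobs, and so on to depth $m$. The expected number of exposed tasks is bounded in $N$. With probability tending to one, no server is met twice. Since $t_N\to\infty$, the exploration converges to a Poisson tree.

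Because $p_i$ does not involve $x_i$, the values that are combined at each stage come from disjoint subtrees. The probe job's values are therefore asymptotically i.i.d. with law $\Phi_{\lambda,L}^m(\delta_0)$, where $\Phi_{\lambda,L}$ returns the law of $\min\{V_L,L\}$. Let $L\to\infty$ and then $m\to\infty$, using continuity from below. ∎

### C. Proof of Theorem 1(ii)

This part bounds the cluster from above for an exponentially long time. We first turn the slack $\lambda'-\lambda$ into a uniform margin, while allowing some mass at infinity.

**Lemma 5.** *Let $\lambda<\lambda'$, and let $F'=F_{\lambda'}$ be proper. Every weak neighborhood of $F'$ contains a law $H$ with the following properties. It has mass $\zeta>0$ at infinity, the set $\{t:H(t)>0\}$ is closed, and $\mathcal Q_\lambda(H)$ has patient load below one. Its probe satisfies*
$$\Pr\{V<t\}\ge H(t)+\zeta^2\qquad\text{for all finite }t\text{ with }H(t)>0.\tag{3}$$

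*Proof.* **Adding patient tasks.** Add to $\mathcal Q_\lambda(F')$ an independent stream of *extra* patient tasks at rate $3n^2\lambda\zeta$. Write $V^{(\zeta)}$ for the probe's sojourn. The patient load without extras is below one, so we can fix $\zeta_*>0$ for which it remains below one.

Let $M$ be the number of extras in the probe's busy period at $\zeta_*$. By Lemma 3, $\mathbb E[M]<\infty$. For $\zeta<\zeta_*$, obtain the extras by thinning. Let $\mathcal E$ be the event that the probe's busy period contains none. On $\mathcal E$ we have $V^{(\zeta)}=V^{(0)}$, and
$$\Pr\{\mathcal E^c,\,V^{(\zeta)}>t\}\le(\zeta/\zeta_*)\,\mathbb E[M;V^{(\zeta_*)}>t].$$
Choose $t_0$ so that $F'(t_0)\ge1/2$ and the last expectation is at most $\zeta_*/4$ at $t_0$. Since $\Pr\{V^{(0)}\le t\}\ge F'(t)$,
$$\Pr\{V^{(\zeta)}\le t\}\ge(1-\zeta/2)F'(t)\qquad(t\ge t_0).\tag{4}$$

Put $A=\max\{1,\mathbb E[M]/\zeta_*\}$. The events $\mathcal E$ and $\{V^{(0)}\le t\}$ are both decreasing in the set of arrivals and in the probe's size. Apply Harris's inequality given that size, and then average over it. This gives
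$$\Pr\{V^{(\zeta)}\le t\}\ge(1-A\zeta)\Pr\{V^{(0)}\le t\}\qquad\text{for all }t.\tag{5}$$

**Using the slack.** Put $\eta=1/(2A)$, and choose $s_0>0$ with $\Pr\{S<s_0\}\le\eta/2$. Adding streams of rate $\lambda'-\lambda$ turns $V^{(0)}$ into a variable of law $F'$.

An undelayed task has positive size and positive patience. So, with some probability $\beta>0$, the added streams alone keep more than $t_0/s_0$ tasks present throughout $[0,t_0]$. A probe of size at least $s_0$ then stays beyond $t_0$. Hence
$$\Pr\{V^{(0)}\le t\}\ge F'(t)+\beta\eta/2\qquad(t\le t_0,\ F'(t)\ge\eta).\tag{6}$$

**The law $H$.** For finite $t$, define
$$H(t)=\begin{cases}0,&F'(t)<\zeta,\\ (1-2A\zeta)F'(t),&\zeta\le F'(t)<\eta,\\ (1-\zeta)F'(t),&F'(t)\ge\eta .\end{cases}$$
On each of the three ranges, at most $\zeta$ of the mass of $F'$ is removed. So $H$ is within $3\zeta$ of $F'$ in total variation.

Under the resulting coupling, each patience is affected with probability at most $3n\zeta$. Making the affected tasks patient shows that the probe of $\mathcal Q_\lambda(H)$ is stochastically at most $V^{(\zeta)}$, and that the patient load is below one. For small $\zeta$, (4)–(6) now give (3) with $\{V\le t\}$ in place of $\{V<t\}$.

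If $S$ has no atoms, neither has $V=a^{-1}(S)$, and we are done. Otherwise all delays are zero. Apply the argument at rate $\chi\lambda<\lambda'$, with $\chi>1$ close to one, and multiply all times by $\chi$. Since $p_i(\chi x)=\chi p_i(x)$, we obtain the inequality for the rescaled $H$, rate $\lambda$ and sizes $\chi S$. Reducing the sizes to $S$ strictly shortens the probe's sojourn, which gives (3). ∎

We now prove the theorem. Fix $H$ as in Lemma 5.

**Step 1: discretization.** Let $h$ be a small power of $1/2$. Obtain $G$ from $H$ by sending values above $1/h$ to infinity and rounding the others up to multiples of $h$. Let $D$ have $n$ independent coordinates of law $G$.

Define an *inflated queue* with streams of rate $(1+2h)\lambda$ and sizes $S+2h$. Its patiences are $p_i(D)+h$, each replaced by $\infty$ with probability $h$. Let $V^h$ be the sojourn of its probe, also of size $S+2h$. By dominated continuity, $V^h\downarrow V$ as $h\downarrow0$.

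The functions $\Pr\{V^h<t\}-H(t)$ are lower semicontinuous in $t$ and increase as $h\downarrow0$. For large $t$ they exceed $\zeta/2$, uniformly in small $h$. Compactness and (3) therefore give, for small $h$,
$$\Pr\{V^h\le d\}\ge G(d)+\zeta^2/2\qquad\text{at every finite atom }d\text{ of }G.\tag{7}$$
We also take $h$ so small that
$$(1+2h)(1+h\zeta^{-n})(1-\zeta^2/2)<1.\tag{8}$$
By the choice of $H$ and $h$, we may assume $\mathbb E[f(r(D))]\le\mathbb E[f(r(X^{\lambda'}))]+\varepsilon/2$. Let $\mathcal T$ be the finite set of numbers $\Delta_i+d$, with $d$ a finite atom of $G$.

**Step 2: rows and placements.** Cut time into slots $[mh,(m+1)h)$. Only slots that start by time $t+\max\mathcal T$ are needed.

Slot $m$ has $J_m$ *rows*. Their number is Poisson with mean $(1+h)\lambda hN$, and their arrival times are uniform in the slot. The probe job is one additional row in its slot, counted in $J_m$. Each row has its own vector $D$.

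Entry $i$ of a row has the two values $\varphi=\Delta_i+D_i$ and $\omega=w_i(D)$, which are independent. Put
$$\pi_i(\tau)=\Pr\{\omega=\tau\mid\omega\ge\tau\},\qquad\tau\in\mathcal T .$$
Note that $\Pr\{\omega=\infty\}\ge\zeta^n$.

Separately, for each pair $(m,i)$, draw an i.i.d. list of *placements*. A placement consists of a uniform server, a size $S$, and independent uniform variables $U_\tau\in[0,1]$ for $\tau\in\mathcal T$. The first $J_m$ placements will be matched with the $J_m$ entries of index $i$ in slot $m$. These placements and entries start *open* and are *closed* when matched.

Run a *shadow cluster* of $N$ processor sharing servers. Each placement that is open at time $mh+\Delta_i$ puts a shadow task of size $S+h$ on its server. At time $mh+\tau$, for each $\tau\in\mathcal T$, perform the first operation below for every $i$, and then the second for every $i$. Simultaneous slots are taken in a fixed order.

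- *Declaration.* Take the open entries with $\varphi=\tau$. Select equally many open placements, preferring those whose shadows have finished and breaking ties by list order.
- *Cancellation.* Take the open entries whose vectors are spanned by the declared entries of their row. Select equally many open placements, those with the smallest $U_\tau$.

In each operation, match the two sets by a uniform bijection and remove the selected shadows. When all operations are over, match what remains uniformly, leaving those shadows in place.

A cancelled entry adds nothing to the span of the declared ones. So, by induction on $\tau$, the entries of a row declared by $\tau$ span the same space as all its entries with $\varphi\le\tau$. Consequently an entry is declared at $\varphi$ if $\varphi\le\omega$ and $\varphi<\infty$, and it is cancelled at $\omega$ if $\omega<\varphi$. In particular it closes at $r_i(D)$ when that value is finite.

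**Step 3: the matchings are uniform.** Condition on the numbers of rows, their arrival times, and all servers and sizes. Fix a target bijection for each pair $(m,i)$.

Consider an operation that closes $b$ of $\ell$ open entries, given the earlier operations and given $b$.

- In a declaration, the selected placements are then determined. The entries form a uniform $b$-subset, because the values $\varphi$ of the open entries are conditionally i.i.d.
- In a cancellation, the entries are determined. The placements form a uniform $b$-subset, because their variables $U_\tau$ have not been used before.

In either case, if all earlier pairs agree with the target, the new pairs agree with probability $(\ell-b)!/\ell!$. The same holds for the final matching. Therefore
$$\frac{\mathbf 1\{\text{all pairs so far agree with the targets}\}}{\prod_{m,i}(\text{number of open entries of }(m,i))!}$$
is a martingale. It follows that the final bijections are independent and uniform.

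Give each entry the server and size of its matched placement. The rows other than the probe become Poisson jobs of rate $(1+h)\lambda N$, with independent uniform servers and i.i.d. sizes. Discard those that use a server twice, and thin the rest to rate $\lambda N$, which is possible for large $N$. This constructs the *real* cluster. The probe job has distinct servers except with probability $O(1/N)$.

**Step 4: independent reference queues.** For each $(m,i)$, draw an independent Poisson number $J'_{m,i}$ of mean $(1+2h)\lambda hN$. In a *reference cluster*, each of the first $J'_{m,i}$ placements puts a task of size $S+h$ on its server at time $mh+\Delta_i$. Its deadline is $mh+\tilde\omega$, where
$$\tilde\omega=\min\{\tau\in\mathcal T:U_\tau\le(1-h)\pi_i(\tau)\}.$$
A task whose deadline has passed does not enter. The $N$ reference servers are i.i.d.

Without the factor $1-h$, the variable $\tilde\omega$ would have the law of $\omega$. With it, $\tilde\omega$ is dominated by $\omega$ replaced by $\infty$ with probability $h$. Now move each arrival earlier by an independent uniform amount in $[0,h]$. Lemma 2(a) shows that a patient task of size $S+h$, added to a reference server at any fixed time, has sojourn stochastically at most $V^h$.

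Consider the following events, for each slot $m$ and index $i$.

- **(E1)** $J_m\le J'_{m,i}$.
- **(E2)** In each cancellation, every open placement with $U_\tau\le(1-h)\pi_i(\tau)$ is selected.
- **(E3)** For each $\tau=\Delta_i+d$, the reference tasks of $(m,i)$ that have $\tilde\omega\ge\tau$ and are unfinished at $mh+\tau$ are no more numerous than the entries with $\varphi>\tau$ and $\omega\ge\tau$.

Each fails with probability at most $Ke^{-cN}$, uniformly in $m$. For (E1), this is a Poisson tail bound.

For (E2), we may assume $\pi_i(\tau)>0$. There are $\ell=\#\{\varphi>\tau,\omega\ge\tau\}$ open placements, and $b=\#\{\varphi>\tau,\omega=\tau\}$ are selected. Apart from the probe, these counts are Poisson, with means of order $N$ in the ratio $\pi_i(\tau)$. Given the past, the number of open placements below the threshold is binomial with parameters $\ell$ and $(1-h)\pi_i(\tau)$. Chernoff bounds apply.

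For (E3), Mecke's formula bounds the mean of the first count by
$$(1+2h)\lambda hN\,\Pr\{V^h>d\}\,(\Pr\{\omega\ge\tau\}+h).$$
Apart from the probe, the second count is Poisson with mean
$$(1+h)\lambda hN\,(1-G(d))\Pr\{\omega\ge\tau\}.$$
By (7) and (8), the second mean exceeds the first by order $N$. The first count is a sum over i.i.d. servers, with each term bounded by a Poisson variable of fixed mean. Chernoff bounds apply again.

**Step 5: comparison.** Assume (E1)–(E3) for all needed slots. By (E1) and (E2), every shadow has a reference task and is removed no later than that task's deadline. By Lemma 2(a), the reference cluster dominates the shadow cluster.

At a declaration, each open placement with an unfinished shadow therefore contributes to the first count in (E3). The second count is the number of entries that stay open after the declaration. So there are enough finished shadows, and *every declared placement has a finished shadow*.

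We next show, by induction over event times, that every real task present has its shadow present with at least as much residual work. We show at the same time that a real task is resolved once its shadow has finished or its entry has been declared or cancelled.

- A real task is launched at most $h$ after its shadow, whose size is larger by $h$. Its entry is still open then, since otherwise the task would be resolved.
- Between events, real tasks are served at least as fast as their shadows.
- When a shadow finishes, the real launch time has passed, and the real task has left or was never launched. It is thus resolved. This covers declared entries.
- A cancelled entry is spanned by declared entries, so its real task is resolved when the shadow is removed.

This completes the induction. The probe job therefore satisfies $R\le r(D)$, except with probability $K(1+t)e^{-cN}+O(1/N)$. This tends to zero uniformly for $t\le e^{cN/2}$, which proves (ii).

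The final assertions follow by letting $\lambda'\downarrow\lambda$. Continuous nondecreasing functions determine weak convergence on $[0,\infty]^n$, and $F_\lambda=\delta_\infty$ for $\lambda>\lambda_c$. ∎

### D. Proof of Corollary 1

The lower bound follows from $V\ge S$. By Lemma 1, each patience has finite mean, since $p_i(X)\le\Delta_*+\sum_jX_j$. The number $Z(u)$ of arrived tasks whose patience has not expired is therefore stationary and Poisson.

We have $a(t)\ge\int_0^tdu/(1+Z(u))$. Jensen's inequality gives
$$\Pr\{V>t\}\le\mathbb E[(s/a(t))^\alpha]\le(s/t)^\alpha\,\mathbb E[(1+Z(0))^\alpha].\qquad∎$$

### E. Proof of Theorem 2

We show that one simultaneous burst at all servers starts a growth that never stops.

Put $Y_i=\min\{B,r_i^0(S_1,\dots,S_n)\}$. Choose $B$ and $\gamma\in(0,1)$ with $\lambda\sum_i\mathbb E[Y_i]\ge1+2\gamma$. Take $\theta=\gamma/(2B)$ and $q(t)=\theta t$.

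For server $j$, let $M_j(t)$ count the tasks assigned to it whose job has age in $[\Delta_*,Y_iq(t)/(1+\gamma))$, where $i$ is the task's index. The law of $M_j$ does not depend on $N$. Its mean is at least $q(t)(1+2\gamma)/(1+\gamma)-n\lambda\Delta_*$. Applying the grid bound of Lemma 4 on dyadic intervals gives
$$\Pr\{M_j(t)\le q(t)\text{ for some }t\ge t_1\}\le Ke^{-ct_1}.\tag{9}$$
Fix $t_0$ for which this bound is at most $1/2$.

Choose $b\in(0,t_0)$ with $\Pr\{S>b\}>0$, and cover $[0,t_0]$ by consecutive intervals of length $b/2$. Let $\mathcal E$ be the event that every server $j$ satisfies two conditions:

- $M_j(t)>q(t)$ for all $t\ge t_0$.
- In each of these intervals, it receives more than $q(t_0)$ undelayed tasks from jobs all of whose sizes exceed $b$.

All these conditions are increasing, so Harris's inequality gives $\Pr\{\mathcal E\}\ge e^{-K_1N}$ for some $K_1$.

On $\mathcal E$, every queue is at least $q$ on $[t_0/2,t_0]$. Suppose some queue later falls below $q$, and let $t$ be the infimum of such times. Take a task of index $i$ counted by some $M_j(t)$. By (2), every task of its job has received less than $Y_i$ service. The finished ones have sizes below $r_i^0(S_1,\dots,S_n)$, so they do not span $g_i$. The task is therefore present. Every queue thus exceeds $q(t)$ at time $t$, a contradiction.

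This argument remains valid when other jobs are present. It therefore applies to the shift $\mathcal E_u$ of $\mathcal E$ by any time $u$. By ergodicity, some $\mathcal E_u$ with $u$ a nonnegative integer occurs almost surely. Take the least such $u$ and put $U_N=u+t_0$.

For the time bound, let $\mathcal E'_u$ impose the conditions of $\mathcal E_u$ only up to time $u+N$. For large $N$, these events are independent for $u=0,N,2N,\dots$. One of the first $e^{2K_1N}$ occurs with probability tending to one. For the first that occurs, Harris's inequality and (9) give
$$\Pr\{\mathcal E_u\mid\mathcal E'_u\}\ge1-NKe^{-cN}.\qquad∎$$

### F. Proof of Theorem 3

We compare the work saved by cancellation with the capacity lost to idleness. Here tasks arrive at total rate $n\lambda$, and the patience $P$ is the $k$th smallest of $n-1$ samples from $F$.

**A balance inequality.** Let $\mu<\infty$. Call $F$ a *subsolution* if it is proper and $F\preceq\Phi_\lambda(F)$. Then $P$ is finite and the patient load is zero. Define the saving
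$$\sigma=\mathbb E[(s-a(P))^+].$$
For $x\ge0$ we have $\mathbb E[\min\{S,x\}]=\min\{s,x\}+\Pr\{S\le x\}/\mu$. Also,
$$\Pr\{S\le a(P)\}=\Pr\{V\le P\}\le k/n .$$
Indeed, replacing $F$ by the atomless law $\Phi_\lambda(F)$ in $P$ increases this probability, and makes it $k/n$ by symmetry. So (1) gives
$$n\lambda\sigma\le\iota+\lambda/\lambda_0-1,\tag{10}$$
with equality at a fixed point.

The iterates $F^m=\Phi_\lambda^m(\delta_0)$ are subsolutions, and so are mixtures of consecutive iterates. By dominated continuity, $\iota$ varies continuously along this path of mixtures, starting from $1$.

If $F_\lambda=\delta_\infty$, then $\iota\to0$ along the path. To see this, note that $n\lambda\mathbb E[S]\ge1$ by Lemma 3, and that the patiences tend to infinity. So the limit of $\iota$ is at most the probability that an M/G/1 queue of load at least one, started at time $-L$, is empty at time $0$. This vanishes as $L\to\infty$.

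**The case $s=0$.** Now $\sigma=0$. If $F_\lambda=\delta_\infty$, then (10) along the path gives $\lambda\ge\lambda_0$. If $F_\lambda$ is proper, equality in (10) gives $\iota=1-\lambda/\lambda_0\ge0$. Hence $\lambda_c=\lambda_0$.

For $\lambda<\lambda_0$, the right limit $F_{\lambda+}$ is also a proper fixed point, by dominated continuity. Both queues then have idle probability $1-\lambda/\lambda_0$.

Suppose the two laws differ. Their coupled patiences then satisfy $P<P^+$ with positive probability. For large $L$, the following also has positive probability: both queues are empty at $-L$, and the only arrival in $(-L,0]$ has size above $L$ and arrives at a time $-u$ with $P<u<P^+$. Only the smaller queue is then idle at time $0$, a contradiction. This proves (i).

**Slowing the probe.** From now on $s>0$. Let $Q(u)$ include the probe of infinite size, so that $a(t)=\int_0^tdu/Q(u)$. Fix $K_0$. Suppose that $t\ge s$, that at most $K_0t$ tasks arrive in $(0,t]$, and that $a(t)\ge s/2$.

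Let $u_*$ be the first time at which $Q\le4t/s$. The probe receives at most $s/4$ before $\min\{u_*,t\}$, so $u_*<t$. On $[u_*,t]$ we have $Q\le K_1t$, where $K_1=K_0+4/s$. On $J=[\max\{u_*,t/2\},t]$, the probe receives at least $c_1=\min\{s/4,1/(2K_1)\}$. Hence
$$a(t/2)\le a(t)-c_1.\tag{11}$$
Suppose we add tasks so that at least $m\le t/s$ of them are present at every time in $[t/2,t]$. On $J$, the probe then loses at least a fraction $m/(K_1t+m)$ of its service. Its new service $a^+$ satisfies
$$a^+(t)\le a(t)-c_2m/t,\qquad c_2=c_1/(K_1+1/s).\tag{12}$$

**The case $s>0$, $\mu<\infty$.** Suppose $\lambda_c\le\lambda_0$. Given a small number $\iota>0$, put $\lambda=(1+\iota)\lambda_0$. Then $F_\lambda=\delta_\infty$, so the path above contains a subsolution $F$ with idle probability exactly $\iota$. By (10),
$$\sigma\le K\iota.\tag{13}$$
All constants below are independent of $\iota$.

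Take $K_0=8n\lambda_0$. Let $t\ge s$ be a median of the time at which $a(u)$ crosses $s+c_2/(2u)$. This time is finite, because $V$ is finite and $S$ is unbounded. Put $\epsilon=c_2/(2t)\le c_1/2$.

Each of the events $a(t)\ge s+\epsilon$ and $a(t)\le s+\epsilon$ has probability at least $1/2$. By Markov's inequality, the event
$$\mathcal A=\{a(t)\le s+\epsilon,\ \text{at most }K_0t\text{ arrivals in }(0,t]\}$$
has probability at least $1/4$.

*Idleness is exponentially small in $t$.* On $\mathcal A$ we have $a(t/2)\le s-c_1/2$, either by (11) or because $a(t)<s/2$. Hence $\sigma\ge(c_1/8)\Pr\{P\le t/2\}$, and (13) gives $\Pr\{P\le t/2\}\le K\iota$.

Since $n>k$, we have $n\lambda_0\mathbb E[S]>1$. For small $\iota$ and a fixed large $B$, Lemma 4 applies to the tasks with $P>t/2$, with $Y=\min\{S,B\}$ and $v=t/(2B)$. It gives
$$\iota\le Ke^{-ct}.\tag{14}$$

*The saving is at least polynomial in $1/t$.* Consider tasks of size above $2s$ and patience above $t/2$. They arrive at a rate bounded away from zero. Add one such task at a uniform time in $[t/4,t/2]$, and another in $[t/2,3t/4]$.

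On $\mathcal A$, neither finishes by $t$, since neither receives more than the probe. Together they cover $[t/2,t]$. So $a^+(t)\le s-\epsilon$ on $\mathcal A$, either by (12) or because $a(t)<s/2$.

By Mecke's formula, the modified input has density $M_1M_2/(\mathbb E[M_1]\mathbb E[M_2])$ with respect to the original. Here $M_1$ and $M_2$ count such tasks in the two intervals. They are independent Poisson variables with means bounded away from zero, so the density has bounded second moment. The Cauchy–Schwarz inequality gives $\Pr\{a(t)\le s-\epsilon\}\ge c$.

Since $F$ is a subsolution,
$$F(t)\ge\Pr\{S\le a(t)\}\ge\tfrac12(1-e^{-\mu\epsilon})\ge c/t .$$
Also $\Pr\{P\le t\}\ge F(t)^k$. Therefore
$$\sigma\ge\epsilon\,\Pr\{a(t)\le s-\epsilon\}\,\Pr\{P\le t\}\ge c\,t^{-k-1}.$$

With (13) and (14), this gives $c\,t^{-k-1}\le\iota\le Ke^{-ct}$. So $t$ is bounded, and $\iota$ is bounded away from zero. But $\iota$ was arbitrarily small, a contradiction.

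**Constant sizes.** By scaling, take $S=1$ and $\lambda=\lambda_0=1/n$. Let $G$ put mass $1/2$ at each of $\tau$ and $\infty$. In $\mathcal Q_\lambda(G)$, tasks arrive at rate one. Their patience is $\tau$ with a fixed probability $\beta>0$, and infinite otherwise. By (1),
$$\iota=\beta\,\mathbb E[(1-a(\tau))^+].\tag{15}$$

We first show that $\iota\le K\tau^{-3/4}$ for large $\tau$. Start a busy period at time $0$. Outside an event of probability $Ke^{-c\sqrt\tau}$, every subinterval of $(0,\tau^{3/2}]$ has a number of arrivals within $\tau/100$ of its length. The workload then stays at most $1+\tau/100$ up to time $\tau^{3/2}$.

Suppose some task abandons by that time. All tasks that arrived during its stay are still present, because they have received less service than it has. The queue was thus at least $\tau/4$ during the second half of its stay. At least $\tau/10$ tasks arrived in the last $\tau/8$ time units, and each has received at most $1/2$. The workload is then at least $\tau/20$, a contradiction.

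So, outside the exceptional event, the busy period agrees up to time $\tau^{3/2}$ with that of the M/D/1 queue. By Borel's law, its mean is at least $c\tau^{3/4}$. Idle periods have mean one, which gives $\iota\le K\tau^{-3/4}$.

Now add $m=\lfloor\tau^{3/8}\rfloor$ tasks with fresh marks at uniform times in $(0,\tau/2]$. This changes the law of the input by $O(m/\sqrt\tau)=o(1)$ in total variation. If $a(\tau)\le1$, all added tasks stay until $\tau$. Using (12) with $K_0=2$, and then (15),
$$\Pr\{a(\tau)\le1\}\le o(1)+\Pr\{a(\tau)\le1-c_2m/\tau\}\le o(1)+\frac{\tau\iota}{c_2m\beta}\to0 .$$

Fix $\tau$ with $\Pr\{V<\tau\}>1/2$. By dominated continuity, this inequality persists at some $\lambda>1/n$. There $\Phi_\lambda(G)\preceq G$, so $F_\lambda$ is proper by Lemma 1. This completes (ii).

**Pareto sizes.** Sizes with minimum $1$ and index $\alpha$ can be coupled to decrease to $1$ as $\alpha\to\infty$. The same strict inequality therefore persists at this $\lambda>1/n$ for large $\alpha$. For these sizes $\lambda_0\le1/n$. ∎

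### G. Proof of Theorem 4

We show that above $\lambda_0$, a sufficiently slow fixed point cannot be proper.

Fix $\lambda_1\in(\lambda_0,\lambda_c)$ and let $Y_i=\min\{B,r_i^0(S_1,\dots,S_n)\}$. Choose $b,B>0$ and $\varepsilon,\gamma\in(0,1)$ so that
$$\lambda_1\sum_i\big(\mathbb E[Y_i;Y_i\ge b]-n\varepsilon B\big)\ge1+2\gamma .$$
Call $F$ *$v$-slow* if $X\sim F$ can be coupled with a copy of $S$ so that $X\ge v\min\{S,B\}$ with probability at least $1-\varepsilon$.

Let $F$ be $v$-slow and $\lambda\ge\lambda_1$. For a task of stream $i$, let $S_i$ be its size, and generate the pairs $(X_j,S_j)$ for $j\ne i$ by this coupling. Retain the task if all these pairs satisfy the inequality and $Y_i\ge b$. It then has size at least $Y_i$ and patience at least $v'Y_i$, where $v'=v-\Delta_*/b$.

Lemma 4 applies to the retained tasks. With probability at least $1-Ke^{-cv'}$, it gives $V\ge(1+\gamma)v'\min\{S,B\}$. So there is $v_0$, independent of $\lambda\ge\lambda_1$, such that $\Phi_\lambda(F)$ is $(1+\gamma/2)v$-slow whenever $F$ is $v$-slow and $v\ge v_0$.

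A $v_0$-slow fixed point is thus $v$-slow for arbitrarily large $v$, and is not proper. If $F_{\lambda_c}=\delta_\infty$, left-continuity makes $F_\lambda$ a $v_0$-slow fixed point for some $\lambda\in(\lambda_1,\lambda_c)$, which is impossible. By Lemma 1, $F_{\lambda_c}$ has finite mean. The last assertion follows from monotonicity and $\max_ir_i(x)\le\Delta_*+\sum_ix_i$. ∎

### H. Proof of Theorem 5

Take $S=1$ and fix $\varepsilon\in(0,1/2)$. Put
$$\Lambda=n\lambda=(\tfrac12-\varepsilon)\ln(n/k),\qquad p=\tfrac12e^{-2\Lambda}.$$
Let $G$ put mass $p$ at $1$ and the rest at $\infty$.

In $\mathcal Q_\lambda(G)$, the patience is $1$ except with probability $\beta=\Pr\{\mathrm{Bin}(n-1,p)<k\}$, when it is infinite. Since $(n-1)p\ge k(n/k)^{2\varepsilon}/4$, Chebyshev's inequality gives $\beta=O((n/k)^{-2\varepsilon})$. So $\Lambda(1+\Lambda)\beta\le1/4$ for large $n/k$.

Let $\mathcal A$ be the event that a patient task is present at a given time, and let $Z$ be the number of impatient tasks present. Then $\mathbb E[Z]\le\Lambda$. Patient tasks receive work at mean rate $\Lambda\beta$, and on $\mathcal A$ their share of the server is at least $1/(1+Z)$. By the Cauchy–Schwarz inequality,
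$$\Pr\{\mathcal A\}^2\le\mathbb E\Big[\frac{\mathbf 1_{\mathcal A}}{1+Z}\Big]\,\mathbb E[1+Z]\le\Lambda\beta(1+\Lambda)\le\tfrac14 .$$

If no patient task is present at time $-1$ and nothing arrives in $(-1,1]$, the probe is alone and $V=1$. This has probability at least $e^{-2\Lambda}/2=p$. Hence $\Phi_\lambda(G)\preceq G$. Lemma 1 gives $\lambda_c/\lambda_0=n\lambda_c\ge\Lambda$. ∎

### I. Proof of Theorem 6

Put $x=\sqrt{(n-k)\mathbb E[S]/\Delta}$. We may assume $x<1/2$. Let
$$\lambda=\frac{1-2x}{k\mathbb E[S]},\qquad \zeta=\frac{x}{n-k},$$
and let $G$ put mass $1-\zeta$ at $\Delta$ and mass $\zeta$ at $\infty$.

A delayed task has zero patience unless one of the $k$ basis tasks has $X_j=\infty$. This has probability at most $k\zeta$. So $\mathcal Q_\lambda(G)$ is dominated by an M/G/1 processor sharing queue of load at most
$$\lambda\mathbb E[S]\big(k+(n-k)k\zeta\big)=(1-2x)(1+x)\le1-x .$$
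Thus $\mathbb E[V]\le\mathbb E[S]/x$, and Markov's inequality gives $\Pr\{V>\Delta\}\le\mathbb E[S]/(x\Delta)=\zeta$. Hence $\Phi_\lambda(G)\preceq G$, and Lemma 1 gives $\lambda_c\ge\lambda$. ∎
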